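# Gradient estimation schemes for numerical noise: exchangeable errors and one-at-a-time designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite difference and Design of Experiments (DoE) schemes for gradient estimation are usually compared under independent errors, even when the noise is numerical and hence deterministic. We derive the distribution of such errors, using as the only randomness a small perturbation (dither) of the levels of the design. The result is an exchangeable model, in which runs that share levels are dependent.

For arbitrary bounded noise, with Gaussian dithers proportional to the step size, this model holds up to any tolerance outside a set of points and step sizes whose logarithmic measure is bounded independently of the noise. For round-off we treat straight-line programs with analytic operations, provided identically zero intermediate results are computed exactly. At almost every point, as the unit roundoff $u$ tends to zero, we determine the joint law of the errors on every design, for steps and dithers of order $u^a$ with $0<a<1$. This law can change at $a=1/2,1/3,\dots$, but its covariances are always those of the exchangeable model.

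Under these covariances and at equal step size, every linear scheme with $N$ runs is matched or beaten, in the stochastic error of every partial derivative, by dithered one-at-a-time differences with at most $N+2n$ runs in dimension $n$. Two-level factorial schemes need not average out numerical noise at all.

**Key words:** Design of Experiments, exchangeable arrays, finite differences, gradient estimation, round-off errors

## 1 Introduction

Suppose that the gradient of $f:\mathbb R^n\to\mathbb R$ at a point $x$ must be estimated from the output of a computer model,

$$g(y)=f(y)+\varepsilon(y). \tag{1}$$

The noise $\varepsilon$ is numerical. It is a fixed function of $y$, so a repeated run returns the same value.

Brekelmans, Driessen, Hamers and den Hertog [2] compared three finite difference schemes and two DoE schemes for (1), assuming i.i.d. errors. Factorial designs and replicated central differences then have the same stochastic error. Since exact replicates are useless for numerical noise, they recommended factorial designs for that case. This recommendation needs the errors at different design points to be uncorrelated, although these points have many coordinates in common.

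In this paper we determine how such errors are distributed when the levels of the design are slightly dithered. The errors behave as if every variable carried its own random seed, which is redrawn exactly when that variable changes. We call this the exchangeable model and prove three results about it.

* It describes **every bounded measurable noise function** on every design, at most points and step sizes $h$. The dithers are Gaussian and proportional to $h$. The exceptional set has bounded measure for $dx\,dh/h$, uniformly in the noise (Theorem 4).
* For **round-off errors** its covariances are asymptotically exact at almost every point and at all step sizes $u^a$, $0<a<1$. For dithers of the order of the step we also obtain the complete joint law on every design. This law contains additional seeds for sets of up to $r$ variables, where $h^r\gg u$ (Theorem 6). The program may be any straight-line program with analytic operations whose identically zero intermediate results, if any, are computed exactly.
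* In this model **the recommendation of [2] is reversed**. At equal step size, dithered one-at-a-time differences with at most $2n$ extra runs match or beat the stochastic error of any linear scheme, for all noise profiles at once. Two-level designs have an error floor that additional runs do not lower (Theorems 2 and 3).

Independent errors are the standard assumption in this area. They underlie the minimax theory of Lam, Li and Zhang [12]. Moré and Wild [13, 14] derive their estimates of noise levels and derivatives from the same assumption, and then test them on deterministic simulations. Probabilistic rounding error analysis [9] likewise postulates a model for the errors of individual operations.

Such models have been proved in special cases. The error of a single rounding is treated in the theory of dither [8] and in [3]. Vladimirov [17], extending results of Voevodin, and Diamond and Vladimirov [4] use Weyl's criterion to show that successive quantization errors along one trajectory are independent and uniform, under a nonresonance condition. We use the same criterion, but we study errors across runs and impose no nonresonance condition. This matters because every addition is resonant, and rounding ties can have positive probability.

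Two further ideas come from elsewhere. The covariances of Section 2 are those of the classical ANOVA decomposition [10, 15], and the limit in Section 4 has the form of the Aldous–Hoover representation [1]. The proof of Theorem 4 adapts the telescoping method for entangled forms of Kovač [11], in the Gaussian version of Durcik [6] and Durcik and Kovač [7]. Dyadic estimates for general hypergraphs are given in [16].

Section 2 analyzes the schemes in the exchangeable model. Section 3 derives the model for arbitrary noise and Section 4 for round-off. Section 5 compares the schemes, and Section 6 concludes.

## 2 Gradient estimation under exchangeable errors

### 2.1 Dithered schemes

A design consists of $N$ runs. Run $k$ gives factor $i$ a label $a_{ki}$, and a pair $\ell=(i,a)$ that occurs is called a *level*. Each level has a nominal value $d_\ell$ and a random dither $A_\ell$. Let $d_k,A_k\in\mathbb R^n$ collect these quantities for the levels of run $k$. This run is made at

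$$y_k=x+hd_k+\eta A_k, \tag{2}$$

where $h$ is the step size and $\eta$ the dither size. Runs that share a level have exactly the same coordinate, while different levels may have the same nominal value. For forward differences and two-level designs, dithering only changes the centre and the step lengths. As in [2], we normalize $\|d_k\|\le1$.

A *linear scheme* is a design together with weights $w_k\in\mathbb R^n$ such that

$$\sum_k w_k=0,\qquad \sum_k w_kd_k^T=I. \tag{3}$$

Its estimate is $h^{-1}\sum_kw_kg(y_k)$, multiplied by the inverse of $I+(\eta/h)\sum_kw_kA_k^T$ to keep it exact for affine functions. This last factor tends to $I$ as $\eta/h\to0$. We leave it out of the stochastic error, which we define as

$$\text{error}_s=\frac1h\sum_kw_k\,\varepsilon(y_k).$$

In the *exchangeable model* every level has an independent seed $Z_\ell$, whose distribution depends only on the factor. The error of run $k$ is $F(Z_k)$, where $Z_k$ collects the $n$ seeds of that run and $F$ is square integrable.

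Let $F=\sum_SF_S$ be the ANOVA decomposition over $S\subseteq\{1,\dots,n\}$. Thus $F_S$ depends only on the seeds of the factors in $S$, and has mean zero in each of them. For $S\ne\emptyset$ put $\sigma_S^2=E(F_S^2)$, and define

$$\sigma^2=\sum_S\sigma_S^2,\qquad \tau_i^2=\sum_{S\ni i}\sigma_S^2,\qquad \mu\sigma^2=\sum_i\tau_i^2=\sum_S|S|\sigma_S^2 .$$

Here and below, sums over $S$ exclude the empty set. The number $\mu\in[1,n]$ is the mean dimension [15] of the noise. An *$S$-cell* is a maximal set of runs that have the same labels on $S$.

**Theorem 1** *In the exchangeable model every linear scheme satisfies*

$$h^2E\big((\text{error}_s)_i^2\big)=V_i:=\sum_S\sigma_S^2\sum_{S\text{-cells }c}\Big(\sum_{k\in c}w_{ki}\Big)^2. \tag{4}$$

**Proof.** The mean of $F$ cancels by (3). The product $F_S(Z_k)F_T(Z_l)$ has expectation zero if some seed occurs in only one of its two terms. Otherwise $S=T$ and the runs $k,l$ lie in the same $S$-cell, and then the expectation is $\sigma_S^2$. Multiplying by $w_{ki}w_{li}$ and summing gives (4). ■

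### 2.2 Finite differencing

In forward and central finite differencing (FFD and CFD), each factor has one base level with nominal value 0. This level is used whenever the factor is not varied.

We define *dithered replicated central differencing* (DCFD) as follows. Factor $i$ is varied $K_i$ times to $+1$ and $K_i$ times to $-1$, with weights $\pm e_i/(2K_i)$. Each of these runs uses a new level for factor $i$ and the base levels for all other factors. So only the variable that is being differenced gets a new dither.

**Theorem 2** *For FFD, CFD and DCFD we have, respectively,*

$$V_i=2\tau_i^2,\qquad V_i=\frac{\tau_i^2}{2},\qquad V_i=\frac{\tau_i^2}{2K_i}.$$

*For every linear scheme we have*

$$V_i\ge\frac{\tau_i^2}{\nu_i},\qquad\text{where }\nu_i=\sum_kd_{ki}^2. \tag{5}$$

*Hence DCFD with $K_i=\lceil\nu_i/2\rceil$ is at least as good, simultaneously for all $i$ and all $(\sigma_S^2)$. It uses at most $N+2n$ runs, and at most $N$ if all $\nu_i$ are even integers.*

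**Proof.** In the three difference schemes, the runs with $w_{ki}\ne0$ agree outside factor $i$ and have distinct labels in factor $i$. If $i\notin S$, they lie in one $S$-cell and their weights cancel. If $i\in S$, they lie in distinct cells. Hence $V_i=\tau_i^2\sum_kw_{ki}^2$, which gives the first part.

For a general scheme let $i\in S$. Then $d_{ki}$ has a constant value $d_{ci}$ on each $S$-cell $c$, and (3) gives $\sum_cd_{ci}\sum_{k\in c}w_{ki}=1$. By the Cauchy–Schwarz inequality,

$$\sum_c\Big(\sum_{k\in c}w_{ki}\Big)^2\ge\frac1{\sum_cd_{ci}^2}\ge\frac1{\nu_i}. \tag{6}$$

Substitution in (4) proves (5). The counts of runs follow from $\sum_i\nu_i\le N$. ■

### 2.3 Plackett–Burman and factorial designs

In a two-level design each factor has just two levels, and $d_k=p_k/\sqrt n$ with $p_k\in\{-1,1\}^n$. If the columns are balanced and orthogonal, the least squares weights are $w_k=\sqrt n\,p_k/N$.

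**Theorem 3** *For every two-level design and all weights satisfying (3) we have*

$$\sum_iV_i\ge n\sum_S\frac{|S|\,\sigma_S^2}{\min(N,2^{|S|})}. \tag{7}$$

*With least squares weights, equality holds for the full factorial design, and a Plackett–Burman design with $N=n+1$ has $n\sigma^2/2\le\sum_iV_i\le n\sigma^2$.*

**Proof.** The number of $S$-cells is at most $\min(N,2^{|S|})$, and $d_{ci}^2=1/n$. So (7) follows from the first inequality in (6). In the full factorial design, the sum of $w_{ki}$ over an $S$-cell is $\pm\sqrt n\,2^{-|S|}$ for $i\in S$ and zero otherwise. This gives equality.

For Plackett–Burman we have $p_k^Tp_l=N\mathbf 1_{k=l}-1$. If the $S$-cells have sizes $N_c$, then

$$\sum_c\Big\|\sum_{k\in c}w_k\Big\|^2=n\Big(1-\sum_c\frac{N_c^2}{N^2}\Big).$$

This lies between $n/2$ and $n$, since $N_c\le N/2$. ■

## 3 Errors caused by arbitrary deterministic noise

Let $\varepsilon$ be any bounded measurable function on $[0,1)^n$, extended periodically. In this section the dithers are independent standard normal variables, and $h=R\eta$ for a fixed $R>0$.

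If the nominal values are removed from (2), the errors $\varepsilon(x+\eta A_k)$ follow the exchangeable model exactly, with $F(z)=\varepsilon(x+\eta z)$. We therefore have to show that the nominal values hardly affect the joint law. For periodic measurable functions $G_1,\dots,G_N$ with values in $[-1,1]$, define

$$\Delta(x,h)=E\prod_kG_k(x+hd_k+\eta A_k)-E\prod_kG_k(x+\eta A_k).$$

By taking functions of $\varepsilon$ for the $G_k$, we can compare all mixed moments and all values of the joint distribution function. Integrals over $x$ are taken over $[0,1)^n$.

**Theorem 4** *There is a constant $C$, depending only on the design and on $R$, such that*

$$\int_0^\infty\!\!\int\Delta(x,h)^2\,dx\,\frac{dh}h\le C.$$

**Proof.** By multiplying the $G_k$ of identical runs, we may assume that all runs have different label vectors. Let the labels lie in $\{1,\dots,L\}$ with $L\ge2$, and give unused labels the nominal value 0. Put $s=\eta^2$, and let $P_s$ denote convolution with $N(0,s)$ on the line.

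We first construct a quantity that decreases in $s$. Fix a factor $i$ and write points as $(y,z)$, where $y$ is the $i$-th coordinate. Define

$$\chi(y,y',z)=\frac12+\frac1{2N}\sum_kG_k(y,z)G_k(y',z)\in[0,1].$$

Take independent variables $Y,Y'\sim N(x_i,s)$ and $X_{ja}\sim N(x_j,s)$, for $j\ne i$ and $1\le a\le L$. For $\alpha\in\Gamma=\{1,\dots,L\}^{n-1}$ write $X_\alpha=(X_{j\alpha_j})_{j\ne i}$. Put

$$B(s)=\int E\prod_{\alpha\in\Gamma}\chi(Y,Y',X_\alpha)\,dx\in[0,1].$$

Regard this expectation as a function $U$ of $s$ and of separate means for all the Gaussian variables. It is smooth and periodic in the means, and $\partial_sU$ is half its Laplacian. Let $\partial_Y,\partial_{Y'},\partial_{ja}$ denote derivatives with respect to the means, evaluated where these equal the coordinates of $x$. Both $(\partial_Y+\partial_{Y'})^2U$ and $(\sum_a\partial_{ja})^2U$ are second derivatives in $x$ of a periodic function, so they integrate to zero. It follows that

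$$-B'(s)=\int\Big(\partial_Y\partial_{Y'}U+\sum_{j\ne i}\sum_{a<a'}\partial_{ja}\partial_{ja'}U\Big)dx. \tag{8}$$

Consider a term of the double sum, and condition on all variables except $X_{j1},\dots,X_{jL}$. The product over $\Gamma$ then has the form $\prod_a\varphi(X_{ja})$, with the same function $\varphi\ge0$ for every $a$. The term therefore equals

$$E\Big[(P_s\varphi)(x_j)^{L-2}\,(P_s\varphi)'(x_j)^2\Big]\ge0.$$

For the first term of (8), expand the product over $\Gamma$. This gives a sum of terms $W(Y,X)W(Y',X)$ with coefficients at least $c_0=(2N)^{-|\Gamma|}$. Each contributes its coefficient times $E\big[(P_sW(\cdot,X))'(x_i)^2\big]$. For a level $\ell=(i,a)$, one of the functions $W$ is

$$W_\ell(y,X)=\prod_{k:\,a_{ki}=a}G_k(y,X_{\alpha(k)}),$$

where $\alpha(k)$ lists the other labels of run $k$. Indeed, these $\alpha(k)$ are distinct. Write $D_\ell(s,y,X)=(P_sW_\ell(\cdot,X))'(y)$. Integrating (8) over $s$ gives

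$$\int_0^\infty\!\!\int E\big[D_\ell(s,x_i,X)^2\big]\,dx\,ds\le\frac1{c_0}. \tag{9}$$

Now let $\Lambda(\lambda)=E\prod_kG_k(x+\lambda hd_k+\eta A_k)$, so that $\Delta=\Lambda(1)-\Lambda(0)$. When we differentiate with respect to the mean of level $\ell=(i,a)$, the runs that do not use $\ell$ contribute a factor of modulus at most one. Hence

$$|\Lambda'(\lambda)|\le h\sum_\ell|d_\ell|\;E\big|D_\ell(s,x_i+\lambda hd_\ell,X^\lambda)\big|,$$

where $X^\lambda_{jb}=X_{jb}+\lambda hd_{(j,b)}$.

Put $|d|^2=\sum_\ell d_\ell^2$. The likelihood ratio of $X^\lambda$ with respect to $X$ has second moment at most $\exp(R^2|d|^2)$. We apply the Cauchy–Schwarz inequality to the expectation, to the sum over $\ell$ and to the integral over $\lambda$. The shift in $x_i$ disappears on integration, because the law of $X$ does not involve $x_i$. We obtain

$$\int\Delta^2\,dx\le h^2|d|^2e^{R^2|d|^2}\sum_\ell\int E\big[D_\ell(s,x_i,X)^2\big]\,dx.$$

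Since $h\,dh=R^2\,ds/2$, the theorem follows from (9). ■

**Corollary 1** *Let $|\varepsilon|\le M$, and compute $V_i$ in (4) from $F(z)=\varepsilon(x+\eta z)$. For every linear scheme and every $\delta>0$, we have*

$$\big|h^2E\big((\text{error}_s)_i^2\big)-V_i\big|\le\delta M^2\quad\text{for all }i,$$

*outside a set of pairs $(x,h)$ of measure at most $C/\delta^2$ for $dx\,dh/h$. The constant depends only on the scheme and on $R$.*

**Proof.** Apply Theorem 4 to each moment $E[\varepsilon(y_k)\varepsilon(y_l)]/M^2$. Then use Theorem 1 and Chebyshev's inequality. ■

So in any range of $J$ octaves of step sizes, formula (4) fails on a fraction $O(1/(J\delta^2))$, whatever the source of the noise. The constant is large, so this is informative only when the grain of the noise lies many octaves below the scale of $f$. Some exceptions are unavoidable, since a sinusoidal noise acts as a slope at step sizes near its wavelength. For round-off we can locate the good step sizes, as we show next.

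## 4 Errors caused by round-off

### 4.1 Programs and phases

Let $\mathrm{fl}$ denote rounding to the nearest binary number with $t$ digits, with ties to even and without overflow or underflow. Put $u=2^{-t}$. A *program* on a connected open set $\Omega\subseteq\mathbb R^n$ is a sequence

$$v_j(y)=y_j\quad(j\le n),\qquad v_j=\phi_j(v_1,\dots,v_{j-1})\quad(n<j\le m),\qquad f=v_m.$$

Each $\phi_j$ is real analytic near the values it receives. This includes constants, the arithmetic operations and correctly rounded elementary functions.

The machine computes $\hat v_j=\mathrm{fl}(y_j)$ for $j\le n$, and $\hat v_j=\mathrm{fl}(\phi_j(\hat v_1,\dots,\hat v_{j-1}))$ for $j>n$. The rounded inputs are known to the user, so the noise is

$$\varepsilon(y)=\hat v_m-f(\hat v_1,\dots,\hat v_n).$$

Throughout this section we make one assumption: **if $v_j$ vanishes identically, then step $j$ commits no rounding error for large $t$.** It excludes, for instance, inexact operations on the correction terms of compensated arithmetic. All other relations between intermediate results are allowed.

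Level sets of nonconstant analytic functions are null. Hence almost all of $\Omega$ is covered by the interiors of countably many compact cubes on which no nonconstant $|v_j|$ equals zero or a power of two. Fix such a cube $Q$.

If $2^e\le|v_j|<2^{e+1}$ on $Q$, put $q_j=2^{e+2}$, so that $q_ju$ is twice the spacing of the machine numbers in that range. If $v_j\equiv0$, put $q_j=1$. The *phases* are

$$\theta(y)=\Phi(y)/u\bmod1\ \in\mathbb T^m,\qquad\text{where }\Phi=(v_1/q_1,\dots,v_m/q_m).$$

The error is a discontinuous function of the phases. To control the discontinuities we use the o-minimal structure $\mathbb R_{\rm an}$ [5]. A set is *definable* if it is built, by finitely many Boolean operations and projections, from inequalities between polynomials and analytic functions restricted to compact boxes. A function is definable if its graph is. We need three facts from [5]:

* Compositions, suprema and boundaries of definable objects are definable, also in families.
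* The boundary of a definable set is null.
* The members of a definable family of sets have a bounded number of connected components.

**Lemma 1** *There is a bounded definable function $\mathcal E$ on $Q\times[0,1)^m\times(0,u_0]$ such that $\varepsilon(y)=u\,\mathcal E(y,\theta(y),u)$ for all $y\in Q$ and all large $t$.*

**Proof.** Let $s$ be bounded and $t$ large. Unless $v_j$ is identically zero or identically $\pm2^e$, we have $\mathrm{fl}(v_j+us)=v_j+uR_j(\theta_j,s)$ with

$$R_j(\theta,s)=\frac{q_j}2\operatorname{rint}\Big(2\theta+\frac{2s}{q_j}\Big)-q_j\theta.$$

Here rint rounds to the nearest integer, with ties to even. If $v_j\equiv\pm2^e$, the same identity holds with a step function $R_j$ of $s$ that does not depend on $t$. If $v_j\equiv0$, the step is exact and we put $R_j(\theta,s)=s$. In all cases $|R_j(\theta,s)-s|\le q_j$.

For arbitrary $(y,\theta,u)$, define $\delta_j=R_j(\theta_j,s_j)$ recursively, where $s_j=0$ for $j\le n$ and

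$$s_j=\frac{\phi_j(v_{<j}(y)+u\delta_{<j})-\phi_j(v_{<j}(y))}{u}\qquad(j>n).$$

Put $\mathcal E=\delta_m-\big(f(y+u\delta_{\le n})-f(y)\big)/u$. By induction all these functions are bounded if $u_0$ is small. Only finitely many steps of each $R_j$ are then involved, so the functions are definable. For $\theta=\theta(y)$, induction also gives $\hat v_j=v_j(y)+u\delta_j$. ■

For a function $G$ on a cube, let $\operatorname{osc}_\rho G(z)$ be its supremum minus its infimum over the points within sup-distance $\rho$ of $z$. The next estimate is of a standard type [18].

**Lemma 2** *For a uniformly bounded definable family of functions $G$ on a compact cube in $\mathbb R^p$, there is a constant $C$ such that $\int\operatorname{osc}_\rho G\le C\rho$ for all members and all $0<\rho\le1$.*

**Proof.** Let $\Sigma$ be the boundary of $\{G>s\}$ relative to the cube. If $G$ takes values on both sides of $s$ within distance $\rho$ of $z$, then $z$ is within distance $\rho$ of $\Sigma$. By integrating over $s$, it suffices to show that $\Sigma$ meets $O(\rho^{1-p})$ cubes of a grid of mesh $\rho$, uniformly in $G$ and $s$.

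Since $\Sigma$ is null, we can shift the grid so that no vertex lies in $\Sigma$. In each grid cube that meets $\Sigma$, choose a face of least dimension that meets $\Sigma$. This dimension is positive, and $\Sigma$ misses the relative boundary of the face. The face therefore contains a whole component of the intersection of $\Sigma$ with its affine hull. There are $O(\rho^{1-p})$ such hulls, each intersection has boundedly many components, and each face belongs to at most $2^p$ cubes. ■

### 4.2 Distribution of the phases

For $\kappa\in\mathbb Z^m$ write $\Phi_\kappa=\kappa^T\Phi$, and for nonempty $S$ write $\partial_S=\prod_{i\in S}\partial_i$. Define

$$\Lambda_S=\{\kappa:\partial_S\Phi_\kappa\equiv0\},\qquad H_S=\{\theta\in\mathbb T^m:\kappa^T\theta=0\text{ for all }\kappa\in\Lambda_S\},\qquad b_S=\partial_S\Phi(x).$$

Since $\mathbb Z^m/\Lambda_S$ is torsion free, $H_S$ is a torus, and its annihilator is $\Lambda_S$. The annihilator of the torus $H=\sum_iH_{\{i\}}$ consists of the $\kappa$ for which $\Phi_\kappa$ is constant. Hence $H$ contains all $H_S$, all real multiples of the $b_S$ modulo 1, and all differences $\theta(y)-\theta(y')$.

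We call an interior point $x$ of $Q$ *generic* if $\kappa^Tb_S\ne0$ for all $S$ and all $\kappa\notin\Lambda_S$. This excludes only countably many null sets.

From now on the dithers are bounded and have a fixed joint density. We let $t\to\infty$ with

$$\eta/u\to\infty,\qquad \eta\le h=o(t^{-2}). \tag{10}$$

For every $S$ and every $S$-cell, take a seed that is uniform on $H_S$. The seeds are independent of each other and of the dithers. Let $Z_{S,k}$ be the seed of the $S$-cell that contains run $k$. We distinguish two cases.

**Case (i).** Each factor has at most one level that is used by more than one run. This includes all pairs of runs and all one-at-a-time designs of Section 2.2. We put $r=1$ and

$$\zeta_k=\sum_iZ_{\{i\},k}.$$

**Case (ii).** The design is arbitrary and $\eta=h$. For some integer $r\ge1$ we have $h^r/u\to\infty$ and $h^{r+1}/u\to\gamma\in[0,\infty)$. This includes every $h=\mathrm{const}\cdot u^a$ with $0<a<1$. We put

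$$\zeta_k=\sum_{|S|\le r}Z_{S,k}+\gamma\sum_{|S|=r+1}b_S\prod_{i\in S}(d_{ki}+A_{ki})\quad\bmod1.$$

In both cases each $\zeta_k$ is uniform on $H$.

**Theorem 5** *Let $x$ be generic and put $\xi_k=\theta(y_k)-\theta(x)$. Under (10), in both cases, $(\xi_1,\dots,\xi_N)$ converges in distribution to $(\zeta_1,\dots,\zeta_N)$.*

**Proof.** Write $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$. Suppose that $\lambda_t\to\infty$ and that $\psi_t$ converges in $C^2$, on compact sets, to a nonconstant polynomial $P$. Then

$$E\,\mathrm e(\lambda_t\psi_t(A))\to0. \tag{11}$$

To see this, choose a partial derivative $\partial P\not\equiv0$. Approximate the density in $L^1$ by a smooth function with compact support in $\{\partial P\ne0\}$, and integrate by parts in that variable.

Fix $\kappa_1,\dots,\kappa_N\in\mathbb Z^m$. Put $\kappa_c=\sum_{k\in c}\kappa_k$ for a cell $c$, and

$$\Psi=\sum_k\big(\Phi_{\kappa_k}(y_k)-\Phi_{\kappa_k}(x)\big).$$

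By Weyl's criterion we must show that $E\,\mathrm e(\Psi/u)$ tends to $E\,\mathrm e(\sum_k\kappa_k^T\zeta_k)$. The seeds contribute to the latter a factor one if

$$\kappa_c\in\Lambda_S\quad\text{for all $S$-cells $c$ with }|S|\le r, \tag{12}$$

and a factor zero otherwise.

Consider case (i). If (12) fails, then $(\Psi-\Psi|_{A=0})/\eta$ converges in $C^2$ to a linear function of $A$ with coefficients $\kappa_c^Tb_{\{i\}}$. This function is nonzero because $x$ is generic. So (11) applies with $\lambda_t=\eta/u$.

Now suppose that (12) holds. If a level of factor $i$ is used only by run $k$, then $\Phi_{\kappa_k}$ does not depend on coordinate $i$. We may replace that coordinate of $y_k$ by the value of the shared level of factor $i$, or by $x_i$ if there is none. After all these replacements the runs are at one common point. By (12) the function $\sum_k\Phi_{\kappa_k}$ is constant, so $\Psi=0$.

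Consider case (ii), and put $X=d+A$. For a multi-index $\alpha$ with support $S$, the monomial $X_k^\alpha$ has a common value $X_c^\alpha$ on each $S$-cell $c$. Taylor expansion gives

$$\Psi=\sum_{\alpha\ne0}\frac{h^{|\alpha|}}{\alpha!}\sum_{(\operatorname{supp}\alpha)\text{-cells }c}\partial^\alpha\Phi_{\kappa_c}(x)\,X_c^\alpha.$$

Let $p$ be the least $|S|$ for which some $S$-cell has $\kappa_c\notin\Lambda_S$. All terms with $|\operatorname{supp}\alpha|<p$ vanish. In particular, if there is no such $S$, then $\Psi=0$ and both expectations equal one. Otherwise $\Psi/h^p$ converges in $C^2$ to

$$P(X)=\sum_{|S|=p}\ \sum_{S\text{-cells }c}\kappa_c^Tb_S\prod_{i\in S}X_{ci}.$$

Different pairs $(S,c)$ give different monomials and $x$ is generic, so $P$ is nonconstant.

If (12) fails, then $p\le r$ and (11) applies with $\lambda_t=h^p/u$. If (12) holds, then $p\ge r+1$ and

$$\Psi/u\to\gamma\sum_k\sum_{|S|=r+1}\kappa_k^Tb_S\prod_{i\in S}X_{ki}$$

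uniformly. This gives the required limit. ■

### 4.3 Distribution of the errors

Define $F_t(\xi)=\mathcal E(x,\theta(x)+\xi,u)$ for $\xi\in H$. These functions are uniformly bounded. They depend on the program, on $x$ and on $t$, but not on the design, the step size or the dithers.

**Theorem 6** *For every program satisfying the assumption of Section 4.1 and almost every $x$, the following holds. Under (10), in cases (i) and (ii), every continuous $G:\mathbb R^N\to\mathbb R$ satisfies*

$$E\,G\Big(\frac{\varepsilon(y_1)}u,\dots,\frac{\varepsilon(y_N)}u\Big)-E\,G\big(F_t(\zeta_1),\dots,F_t(\zeta_N)\big)\to0.$$

**Proof.** Let $F_t^+(\xi)$ and $F_t^-(\xi)$ be the supremum and the infimum of $\mathcal E(y,\theta(x)+\xi,u)$ over the $y\in Q$ with $\|y-x\|_\infty\le t^{-2}$. The coset $\theta(x)+H$ is the same for all $x\in Q$. We apply Lemma 2 to $y\mapsto\mathcal E(y,\theta,u)$ and average over $\theta$ in this coset. This gives

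$$\int_Q\int_H(F_t^+-F_t^-)\,d\xi\,dx\le Ct^{-2}.$$

The right-hand side is summable over $t$. Hence $\int_H(F_t^+-F_t^-)\,d\xi\to0$ for almost every $x$. Fix a generic $x$ with this property.

Identify $H$ with a standard torus through an integer matrix, and use the sup-distance on that torus. Reduction modulo 1 is definable on bounded sets. So the $F_t^\pm$, lifted to a fixed cube, belong to definable families with parameters $(x,\theta(x),u,t^{-2})$. Lemma 2 gives $\int_H\operatorname{osc}_\rho F_t^\pm\le C\rho$, uniformly in $t$.

Let $M$ bound $|\mathcal E|$. Fix $\rho$ and define

$$U_t(\xi)=\sup_{\xi'}\Big[F_t^+(\xi')-\frac{2M}\rho\operatorname{dist}(\xi,\xi')\Big],\qquad L_t(\xi)=\inf_{\xi'}\Big[F_t^-(\xi')+\frac{2M}\rho\operatorname{dist}(\xi,\xi')\Big].$$

These functions are bounded by $M$ and are $(2M/\rho)$-Lipschitz. Moreover $0\le U_t-F_t^+\le\operatorname{osc}_\rho F_t^+$, and similarly for $F_t^--L_t$. Therefore

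$$\int_H(U_t-L_t)\,d\xi\le2C\rho+o(1).$$

We have $L_t\le F_t\le U_t$. By Lemma 1 and (10), we also have $L_t(\xi_k)\le\varepsilon(y_k)/u\le U_t(\xi_k)$ for large $t$.

All variables are bounded, so we may assume that $G$ is Lipschitz. Convergence in distribution is uniform over bounded families of test functions with a common Lipschitz constant. Theorem 5 therefore shows that $E(U_t-L_t)(\xi_k)\le2C\rho+o(1)$, and the same bound holds for $\zeta_k$. It also shows that

$$E\,G\big((U_t(\xi_k))_k\big)-E\,G\big((U_t(\zeta_k))_k\big)\to0.$$

The difference in the theorem is thus $O(\rho)+o(1)$. Letting $\rho\to0$ completes the proof. ■

**Corollary 2** *For such a program and such an $x$, let $\sigma_S^2$ be the ANOVA variances of $uF_t(Z_1+\dots+Z_n)$, with $Z_i$ independent and uniform on $H_{\{i\}}$. Under (10), every linear scheme satisfies*

$$h^2E\big((\text{error}_s)_i^2\big)=V_i+o(u^2).$$

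**Proof.** Every pair of runs falls under case (i). Apply Theorem 6 to the product of their errors, and use Theorem 1. ■

Two special cases illustrate these results. First take $f=y_1y_2$ on the $2\times2$ factorial design, in case (ii). If $h^2\gg u$, the seeds $Z_{\{1,2\},k}$ make the four errors asymptotically independent. If $h^2\ll u$, their alternating sum is a multiple of the machine spacing up to $o(u)$, because the alternating sum of the exact products is $O(h^2)$. So the joint law really depends on $r$.

Next take monomials $\pi_1,\dots,\pi_J$ of degree at least two with distinct exponents, scaled so that $\sum_j|\pi_j-3|<1/2$ on $\Omega$. Compute each with one rounding, subtract 3, and add the results. The differences and partial sums are multiples of $4u$ of modulus less than one, so they are exact. Hence $\varepsilon$ is the sum of $J$ rounding errors.

The derivatives $\partial_i$ of the inputs and monomials that involve $y_i$ are linearly independent. So the seed of factor $i$ shifts their phases independently and uniformly. By Theorem 5, each rounding error is asymptotically uniform on $[-2u,2u]$. Two of them are equal if they belong to the same monomial and their runs share all its variables. Otherwise they are asymptotically uncorrelated. If $n_S$ monomials involve exactly the variables in $S$, it follows that

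$$\sigma_S^2=\big(\tfrac43n_S+o(1)\big)u^2. \tag{13}$$

Up to scale, round-off can therefore approximate every profile $(\sigma_S^2)$. No smaller closed family of covariances would cover all programs.

## 5 Comparison of the schemes

Table 1 collects the results. Its last column holds for arbitrary noise in the sense of Corollary 1, and for round-off in the sense of Corollary 2.

| Scheme | Runs | i.i.d. errors [2] | Numerical noise |
|---|---|---|---|
| FFD | $n+1$ | $2n\sigma^2$ | $2\mu\sigma^2$ |
| CFD | $2n$ | $n\sigma^2/2$ | $\mu\sigma^2/2$ |
| CFD, exact replicates | $N=2nK$ | $n^2\sigma^2/N$ | $\mu\sigma^2/2$ |
| DCFD | $N=2nK$ | $n^2\sigma^2/N$ | $n\mu\sigma^2/N$ |
| Plackett–Burman | $N=n+1$ | $n^2\sigma^2/N$ | between $n\sigma^2/2$ and $n\sigma^2$ |
| Full factorial | $N=2^n$ | $n^2\sigma^2/N$ | $n\sum_S\lvert S\rvert2^{-\lvert S\rvert}\sigma_S^2$ |
| Fractional factorial | $N$ | $n^2\sigma^2/N$ | at least the full factorial value |
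| Factorial, every entry dithered separately | $N$ | $n^2\sigma^2/N$ | $n^2\sigma^2/N$ |

Table 1: The stochastic error $h^2E\|\text{error}_s\|^2$ in the two models.

For schemes without exact replicates, the two columns agree when all noise belongs to $S=\{1,\dots,n\}$. Otherwise the ranking can change. With i.i.d. errors, Plackett–Burman is about twice as good as FFD. With numerical noise it is worse whenever $\mu<n/4$.

A factorial design averages the component $F_S$ over at most $2^{|S|}$ values, however many runs it has. For $f=\sum_i(y_i^2-3)$, formula (13) gives $\mu\to1$. Every balanced orthogonal two-level scheme with least squares weights then has the value $n\sigma^2/2$. For the full factorial design this exceeds the i.i.d. prediction by a factor $2^{n-1}/n$.

Dithering every entry of a design separately restores the i.i.d. formula. By Theorem 6, the round-off errors are then asymptotically i.i.d. However, such a scheme loses a factor $n/\mu$ against DCFD. One-at-a-time differences cancel all noise that does not involve the variable being differenced.

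These comparisons concern the stochastic error at equal step size. We do not claim that the deterministic errors are ordered for every $f$. For DCFD with $K_i=K$ the total error is easy to find. Take $h$ of order $u^{1/3}$ and $\eta=u^{5/6}$. Estimate $\partial_if(x)$ by the sum of the $K$ differences of computed values, divided by the sum of the $K$ differences of rounded inputs. Since $\eta=o(h^2)$, Taylor's formula and Theorem 6 give the mean squared error

$$\frac{h^4}{36}\big(\partial_i^3f(x)\big)^2+\frac{\tau_i^2}{2Kh^2}+o(u^{4/3}).$$

If $\tau_i$ is of order $u$ and $\partial_i^3f(x)\ne0$, the leading terms are minimized by

$$h^6=\frac{9\tau_i^2}{K\big(\partial_i^3f(x)\big)^2}.$$

This is the step size rule of [2], with the noise level $\sigma$ replaced by $\tau_i$.

## 6 Conclusions

After a small dither of the levels, deterministic noise has the covariances of an exchangeable array. For arbitrary bounded noise and Gaussian dithers, this holds up to any tolerance outside a set of points and step sizes of bounded logarithmic measure. For round-off in the programs of Section 4.1, it holds asymptotically at almost every point and for all step sizes $u^a$, $0<a<1$. There we also found the joint law of the errors on every design, for dithers of the order of the step.

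These statements are asymptotic, and the optimality result concerns the stochastic error of linear schemes. Within these limits, an NLP solver that faces numerical noise should spend extra evaluations on replicated central differences. Each replicate should give a new dither to the variable being differenced and leave the other variables exactly unchanged.
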